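# EXPONENTIAL CONVERGENCE OF ADAPTIVE IMPORTANCE SAMPLING FOR MARKOV CHAINS UNDER A SHARP MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm that learns the zero-variance importance sampling chain for a Markov chain with scoring. Its exponential convergence was proved by Baggerly *et al.* (2000) and Meester (2018) for bounded scores and lifetimes with uniformly geometric tails. We show that it is enough for the time at which score is earned to have a finite moment of order one half, starting from the design points alone. For every distribution of that time lacking this moment, there is a problem with the same tail on which the algorithm fails for any number of replications. We also obtain error bounds valid from any starting value, the sharp dependence of the rate on the number of replications, and a bound on the limiting accuracy under an inexact model.

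*Keywords:* Adaptive procedures; heavy tails; learning algorithms; martingales; Monte Carlo simulation; zero-variance solution

AMS 2020 Subject Classification: Primary 65C05; Secondary 60J22

## 1. Introduction

This paper determines how slowly a Markov chain may earn its score if adaptive importance sampling is still to converge exponentially. The method comes from particle transport. An estimate of the expected total score defines a nearly optimal sampling kernel, $r$ histories are drawn from that kernel at each of finitely many design points, and a new estimate is fitted to the results.

Booth (1985) observed exponential convergence numerically. It was proved for finite state spaces by Kollman *et al.* (1999) and for general state spaces by Baggerly, Cox and Picard (2000), hereafter BCP. Desai and Glynn (2001) studied the iterates as a Markov chain. The most general theorem known to us is that of Meester (2018), which allows the discounted scores of Awad *et al.* (2013). Related adaptive schemes are treated by Ahamed *et al.* (2006) and Kong and Spanier (2011). For control variates, geometric convergence down to an approximation error is due to Gobet and Maire (2005) and Munos (2006).

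The theorems of BCP and Meester give some exponential rate when $r$ exceeds some threshold. They require bounded scores, an exact finite-dimensional model, and a uniform absorption condition. That condition forces the lifetime to have a geometric tail, uniformly over all states, which is used to bound the variance of the weighted score. It excludes, for example, a random walk on a half-line killed at the origin.

We replace the variance bound by a first-moment bound, with the following consequences.

* The uniform absorption and boundedness conditions reduce to a single moment condition of order $\frac12$ (Theorem 4.1). The simulated scores may have infinite variance at every iteration. The condition cannot be weakened (Theorem 5.1).
* The mean error obeys a geometric bound at every iteration, uniformly in the starting value. Under an inexact model it decreases to the order of the model error. With damping, $r=1$ suffices (Theorem 4.1).
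* The exponential rate is at least $\frac12\log r-O(1)$ if the scoring time has a finite mean. It is at least $(1-\frac1{2\alpha})\log r-O(1)$ if that time has a tail of order $t^{-\alpha}$, $\frac12<\alpha<1$. Both orders are attained (Theorems 4.2 and 5.1).
* If histories are cut off after a fixed number of steps and completed with the current estimate, no moment condition is needed (Theorem 4.3).

Sections 2 and 3 contain the notation and assumptions. The convergence theorems are in Section 4, the example showing sharpness is in Section 5, and Section 6 discusses the scope of the results.

## 2. Notations and definitions

### 2.1. Basic definitions

Let $\langle X_t\rangle$ be a Markov chain with kernel $P$ on $\bar E=E\cup\{\Delta\}$, where $E$ is a measurable space and $\Delta$ is absorbing. Let $\tau\le\infty$ be the hitting time of $\Delta$. Functions on $E$ are taken to vanish at $\Delta$, and $\|\cdot\|$ is the supremum norm on $E$.

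Given a measurable score $s\ge0$ with $s(\Delta,\cdot)=0$, put
$$
s_t=s(X_{t-1},X_t),\qquad m_t(x)=\mathrm E_{x,P}[s_t],\qquad \mu(x)=\sum_{t\ge1}m_t(x).
$$
We suppose throughout that $0<\mu(x)<\infty$ for each $x\in E$. By the Markov property,
$$
\mu(x)=\int_{\bar E}P(x,\mathrm dy)[s(x,y)+\mu(y)].\tag{1}
$$
The numbers $m_t(x)/\mu(x)$ form a probability distribution, which we call the distribution of the *scoring time*. Its tail is
$$
G_x(t)=\frac{1}{\mu(x)}\sum_{u>t}m_u(x)=\frac{P^t\mu(x)}{\mu(x)},
$$
which decreases to $0$.

Discounted scores are covered by absorbing the discount factor into $P$, with $m_1(x)=\int P(x,\mathrm dy)s(x,y)$ and $m_t=P^{t-1}m_1$. The proofs in Section 4 never use the fact that $P$ has total mass one.

### 2.2. Adaptive importance sampling

Call a measurable $\nu:E\to(0,\infty)$ *admissible* if
$$
\zeta_\nu(x)=\int_{\bar E}P(x,\mathrm dy)[s(x,y)+\nu(y)]
$$
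is finite on $E$. It is positive by (1). The *approximate zero-variance* (AZV) kernel and its one-step weight are
$$
Q_\nu(x,\mathrm dy)=P(x,\mathrm dy)\frac{s(x,y)+\nu(y)}{\zeta_\nu(x)},\qquad \ell(x,y)=\frac{\zeta_\nu(x)}{s(x,y)+\nu(y)},
$$
with $\Delta$ absorbing and $\ell(\Delta,\Delta)=1$. The total weighted score is
$$
Y=\sum_{t\ge1}s_tL_t,\qquad L_t=\prod_{u=1}^t\ell(X_{u-1},X_u).
$$
The measures $Q_\nu(x,\mathrm dy)\ell(x,y)$ and $P(x,\mathrm dy)$ can differ only on a transition to $\Delta$ with zero score. Consequently
$$
\mathrm E_{x,Q_\nu}[s_tL_t]=m_t(x),\qquad \mathrm E_{x,Q_\nu}[L_t\mu(X_t)]=P^t\mu(x),\qquad \mathrm E_{x,Q_\nu}[Y]=\mu(x).\tag{2}
$$
In particular, the series for $Y$ converges almost surely, whether or not $\tau$ is finite.

We measure error on a relative scale, by
$$
\varepsilon(\nu)=\|\log(\nu/\mu)\|.
$$
If $\varepsilon(\nu)<\infty$, then $\nu$ is admissible. For bounded $\mu$ we have $\|\nu-\mu\|\le\|\mu\|(e^{\varepsilon(\nu)}-1)$, so exponential convergence on this scale implies exponential convergence in the norm used by BCP.

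## 3. Statement of assumptions

### 3.1. Process assumptions

Fix a design $D=\{x_1,\dots,x_d\}\subset E$.

**Assumption 3.1.** *For $1\le i\le d$,*
$$
\sum_{t\ge1}t^{1/2}m_t(x_i)<\infty.
$$

For integers $N\ge1$, define
$$
G(t)=\sum_{i=1}^dG_{x_i}(t),\qquad T_N=\sum_{t=0}^{N-1}G(t),\qquad R_N=\sum_{j\ge0}(2^jN)^{1/2}G(2^jN).
$$
Then $T=\lim_NT_N\le\infty$ is the sum of the mean scoring times over the design.

**Lemma 3.1.** *Assumption 3.1 is equivalent to $\sum_{t\ge1}t^{-1/2}G(t)<\infty$. It implies that $R_N$ is finite and tends to $0$.*

*Proof.* For the equivalence, interchange sums and use $2(\sqrt u-1)\le\sum_{1\le t<u}t^{-1/2}\le2\sqrt u$. Since $G$ is non-increasing,
$$
n^{1/2}G(n)\le2\sum_{n/2<t\le n}t^{-1/2}G(t).
$$
Summing over $n=2^jN$ gives $R_N\le2\sum_{t>N/2}t^{-1/2}G(t)$. ∎

For undiscounted scores and bounded $\mu$, we have $P^t\mu(x)\le\|\mu\|\,\mathrm P_{x,P}[\tau>t]$. In that case $\mathrm E_{x_i,P}[\tau^{1/2}]<\infty$ for each $i$ is sufficient.

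In general $Q_\mu(x,\mathrm dy)\ge P(x,\mathrm dy)\mu(y)/\mu(x)$, so $G_x(t)\le\mathrm P_{x,Q_\mu}[\tau>t]$. This probability decays geometrically under the hypotheses of BCP (their Lemma 4.2) and of Meester (2018, Lemma 3). Either set of hypotheses therefore implies Assumption 3.1.

### 3.2. Model and estimation method

An estimation method turns a data vector $\boldsymbol y\in\mathbb R_+^d$ into a positive function $\hat\mu(\cdot\,;\boldsymbol y)$. We take $\hat\mu$ to be jointly measurable and its error to be measurable in $\boldsymbol y$. Write
$$
\boldsymbol z=\boldsymbol z(\boldsymbol y)=\big(y_i/\mu(x_i)-1\big)_{1\le i\le d}
$$
for the relative error of the data, and $|\cdot|$ for the Euclidean norm.

**Assumption 3.2.** *There are a constant $b\ge0$ and a non-decreasing function $\Lambda:[0,\infty)\to(0,\infty)$ such that*
$$
\varepsilon(\hat\mu(\cdot\,;\boldsymbol y))\le b+\Lambda(|\boldsymbol z|)\,|\boldsymbol z|\qquad\text{for all }\boldsymbol y\in\mathbb R_+^d.
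$$

Put $\Lambda_0=\Lambda(0+)$. The constant $b$ represents model error. With $b=0$, the assumption says only that the error of the fit is bounded on bounded sets of data and is $O(|\boldsymbol z|)$ at the exact data. This is weaker than Assumption 4 of Meester (2018), who requires a globally Lipschitz fit that is exact on exact data and bounded away from zero.

For instance, consider a least squares fit $\psi_0+\sum_iy_i\psi_i$ with each $\psi_i/\mu$ bounded. Truncate it below at a known function lying between $\mu/\kappa$ and $\mu$, for some constant $\kappa\geq1$. Truncation does not increase $|\hat\mu-\mu|$, and $|\log(\hat\mu/\mu)|\le\kappa|\hat\mu-\mu|/\mu$. So Assumption 3.2 holds with constant $\Lambda$, and $b$ is $\kappa$ times the maximal relative error of the fit to exact data. This method also satisfies
$$
\|\hat\mu(\cdot\,;\boldsymbol y)/\mu-1\|\le A(1+|\boldsymbol z|)\tag{3}
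$$
for a constant $A$.

BCP use a condition of a different form. Their Assumption 3.5 asks that the fit be continuous and bounded away from zero. It also asks that, for each $\eta>0$ and all large $r$,
$$
\mathbb E\|\hat\mu-\mu\|^2\le\eta\sup_x\operatorname{var}_{x,Q}[Y]\quad\text{for all sampling kernels }Q.\tag{4}
$$
Condition (4) is empty when variances are infinite, so it has to be replaced here. For continuous problems, including their rod problem, it already implies our condition.

**Proposition 3.1.** *Suppose that the hypotheses of BCP's theorem hold, that $P(x,D)=0$ for all $x$, and that there are sets $A_i$ with $a_i=Q_\mu(x_i,A_i)\in(0,1)$. Then Assumption 3.2 holds with $b=0$.*

*Proof.* By their Proposition 3.1, $\mu$ is bounded above and away from zero. Continuity and the lower bound on the fit then make its error bounded on bounded sets.

Given $\boldsymbol y$ with $\boldsymbol z$ small, define $z_i'=O(|z_i|)$ by
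$$
\frac{a_i}{1+z_i}+\frac{1-a_i}{1+z_i'}=1.
$$
Let $Q=Q_\mu$ off $D$. Let $Q(x_i,\cdot)$ have density $1/(1+z_i)$ on $A_i$ and $1/(1+z_i')$ elsewhere, relative to $Q_\mu(x_i,\cdot)$.

Histories avoid $D$ after time $0$, and $Q_\mu$ has zero variance. Hence $Y=\mu(x)$ when starting from $x\notin D$. From $x_i$, the score is $\mu(x_i)(1+z_i)$ if $X_1\in A_i$ and $\mu(x_i)(1+z_i')$ otherwise.

Fix $r$ for which (4) holds with $\eta=1$. Its right side is $O(|\boldsymbol z|^2)$. The vector of averages equals $\boldsymbol y$ with probability at least $\prod_i\{a_i/(1+z_i)\}^r$, which is bounded away from zero. Thus $\|\hat\mu(\cdot\,;\boldsymbol y)-\mu\|=O(|\boldsymbol z|)$. ∎

## 4. Main theorem

Choose an admissible $\hat\mu^{(0)}$ and a damping factor $\gamma\in(0,1]$. Iteration $n\ge1$ has two steps.

1. Run $r$ independent histories from each $x_i$ under $Q_{\hat\mu^{(n-1)}}$. Let $\bar{\boldsymbol Y}^{(n)}$ be the vector of average weighted scores.
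2. Put $\boldsymbol y^{(n)}=(1-\gamma)\boldsymbol y^{(n-1)}+\gamma\bar{\boldsymbol Y}^{(n)}$, except that $\boldsymbol y^{(1)}=\bar{\boldsymbol Y}^{(1)}$. Set $\hat\mu^{(n)}=\hat\mu(\cdot\,;\boldsymbol y^{(n)})$.

The case $\gamma=1$ is exactly the algorithm of BCP. Damping is the constant step size of stochastic approximation, used in a different scheme by Ahamed *et al.* (2006).

Write $Z_n=\boldsymbol z(\boldsymbol y^{(n)})$ and $\varepsilon_n=\varepsilon(\hat\mu^{(n)})$. Let $\mathcal F_n$ be generated by the first $n$ iterations.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. For each $c\in(0,1)$ there is a constant $r_0=r_0(c)$, given in (9), with the following property. If $r\ge\gamma r_0$ and $q=1-\gamma(1-c)$, then for every admissible starting value,*
$$
\mathbb E|Z_n|\le2d\,q^{n-1}+\frac b{1-c},\qquad n\ge1.\tag{5}
$$
*If $b=0$, then with probability 1,*
$$
e^{\theta n}\big\|\log(\hat\mu^{(n)}/\mu)\big\|\longrightarrow0\qquad\text{for every }\theta<\log(1/q).
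$$

Thus, for an exact model, the undamped algorithm attains any prescribed rate once $r$ is large. The damped algorithm converges exponentially with $r=1$ once $\gamma$ is small. When $\Lambda$ is constant, (5) also bounds the mean error over all of $E$, since $\mathbb E\varepsilon_n\le b+\Lambda\,\mathbb E|Z_n|$.

The asymptotic rate is governed by
$$
\rho(r)=\Lambda_0\inf_{N\ge1}\big\{(T_N/r)^{1/2}+2R_N\big\}.
$$

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold with $b=0$, and let $\gamma=1$. Suppose that iteration $n$ uses a non-random number $r_n\ge r$ of replications, where $\rho(r)<1$.*

(i) *Almost surely on the event $[Z_n\to0]$,*
$$
\limsup_{n\to\infty}n^{-1}\log\varepsilon_n\le\log\rho(r).
$$

(ii) *The probability of this event tends to 1 as $\varepsilon_0\to0$. It equals 1 for every admissible starting value if $r\ge r_0(c)$ for some $c$, or if $\sup_nr_n=\infty$.*

(iii) *If $T<\infty$, then $\rho(r)\le\Lambda_0(T/r)^{1/2}$. If $G(t)=O(t^{-\alpha})$ with $\frac12<\alpha<1$, then $\rho(r)=O(r^{-1+1/(2\alpha)})$.*

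For geometric tails, the order $r^{-1/2}$ is implicit in the earlier variance estimates, though not the constant $\Lambda_0T^{1/2}$.

The last theorem uses a device from temporal difference learning (Sutton (1988)). Under $Q_\nu$, replace $Y$ by
$$
Y^{[N]}=\sum_{t=1}^Ns_tL_t+L_N\nu(X_N).
$$

**Theorem 4.3.** *Let Assumption 3.2 and (3) hold, but not necessarily Assumption 3.1. For each $c\in(0,1)$ there are $N$ and $r_0$ such that the algorithm based on $Y^{[N]}$, started with $\varepsilon_0<\infty$, satisfies the conclusions of Theorem 4.1, with $2d$ in (5) replaced by $\mathbb E|Z_1|<\infty$.*

### 4.1. Technical results on AZV chains

In the next two lemmas, $\nu$ is fixed with $\varepsilon=\varepsilon(\nu)<\infty$, and $\mathrm E$ means $\mathrm E_{x,Q_\nu}$ for an arbitrary $x\in E$. Define
$$
U_t=\frac{L_t\mu(X_t)}{\mu(x)},\qquad M_t=\frac1{\mu(x)}\sum_{u=1}^ts_uL_u+U_t.
$$
Then $U_0=M_0=1$ and $0\le U_t\le M_t$. By (2),
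$$
\mathrm EU_t=G_x(t),\qquad \mathrm E|Y/\mu(x)-M_t|\le2G_x(t)\longrightarrow0.\tag{6}
$$
The first lemma is a martingale form of the conditioning behind BCP's variance equation.

**Lemma 4.1.** *The process $\langle M_t\rangle$ is a martingale, $U_t\le e^{2\varepsilon t}$, and*
$$
\mathrm E(M_t-M_{t-1})^2\le\sinh^2(\varepsilon)\,\mathrm EU_{t-1}^2.\tag{7}
$$

*Proof.* For $v\in E$ and $s(v,y)+\mu(y)>0$, let
$$
g(v,y)=\frac{s(v,y)+\nu(y)}{s(v,y)+\mu(y)},\qquad \bar g(v)=\int Q_\mu(v,\mathrm dy)g(v,y)=\frac{\zeta_\nu(v)}{\mu(v)}.
$$
Both lie in $[e^{-\varepsilon},e^\varepsilon]$. The ratio $\phi=\bar g/g\le e^{2\varepsilon}$ is the density of $Q_\mu(v,\cdot)$ with respect to $Q_\nu(v,\cdot)$, and
$$
\ell(v,y)[s(v,y)+\mu(y)]=\mu(v)\phi(v,y).
$$
Put $\phi_t=\phi(X_{t-1},X_t)$, with $\phi_t=1$ for $t>\tau$. The last identity gives
$$
M_t-M_{t-1}=U_{t-1}(\phi_t-1),\qquad U_t\le U_{t-1}\phi_t.
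$$
Since $\phi_t$ has conditional mean 1, the first two assertions follow.

For (7) we use the usual proof of the Kantorovich inequality. As $g+1/g\le2\cosh\varepsilon$, the inequality of the arithmetic and geometric means gives
$$
\int Q_\nu(v,\mathrm dy)\phi(v,y)^2=\int Q_\mu(v,\mathrm dy)g(v,y)\int\frac{Q_\mu(v,\mathrm dy)}{g(v,y)}\le\cosh^2\varepsilon.
$$
So the conditional variance of $\phi_t$ is at most $\sinh^2\varepsilon$. ∎

We control the early part of a history in mean square, and the remainder in mean, one dyadic block of time after another.

**Lemma 4.2.** *For all $N\ge1$:*

(i) $\mathrm E(M_N-1)^2\le\varepsilon^2e^{2\varepsilon N}\sum_{t=0}^{N-1}G_x(t)$;

(ii) $\mathrm E|M_N-1|\le2\varepsilon N^{1/2}$;

(iii) $\mathrm E|Y/\mu(x)-M_N|\le2\varepsilon\sum_{j\ge0}(2^jN)^{1/2}G_x(2^jN)$.

*Proof.* For $t<N$, Lemma 4.1 and (6) give $\mathrm EU_t^2\le e^{2\varepsilon(N-1)}G_x(t)$. Summing (7) and using $\sinh\varepsilon\le\varepsilon e^\varepsilon$ proves (i).

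Since $U_{t-1}\le M_{t-1}$, (7) also gives $\mathrm EM_t^2\le\cosh^2(\varepsilon)\,\mathrm EM_{t-1}^2$. Now $\cosh^2\varepsilon\le e^{\varepsilon^2}$, so
$$
\mathrm E(M_N-1)^2\le e^{N\varepsilon^2}-1.
$$
If $N\varepsilon^2\le1$, this is at most $2N\varepsilon^2$, and (ii) follows. Otherwise (ii) follows from $\mathrm E|M_N-1|\le\mathrm EM_N+1=2$.

For (iii), note that $M_{2n}=M_n$ if $X_n=\Delta$. If $X_n\in E$, then
$$
M_{2n}-M_n=U_n(M_n'-1),
$$
where $M'$ is the same martingale constructed from the history $X_n,X_{n+1},\dots$. Part (ii) holds for every initial state. Hence the Markov property and (6) give
$$
\mathrm E|M_{2n}-M_n|\le2\varepsilon n^{1/2}\,\mathrm EU_n=2\varepsilon n^{1/2}G_x(n).
$$
Sum over $n=2^jN$ and use the convergence in (6). ∎

**Lemma 4.3.** *Let $\nu$ be admissible, and let $Z=\boldsymbol z(\bar{\boldsymbol Y})$ come from $r$ replications under $Q_\nu$. Then $\mathbb E|Z|\le2d$. If $\varepsilon=\varepsilon(\nu)<\infty$, then for each $N$ we can write $Z=Z'+Z''$, where*
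$$
\mathbb EZ'=0,\qquad\mathbb E|Z'|^2\le\varepsilon^2e^{2\varepsilon N}T_N/r,\qquad\mathbb E|Z''|\le2\varepsilon R_N.\tag{8}
$$

*Proof.* Each $\bar Y_i/\mu(x_i)$ is non-negative with mean 1, which gives the first assertion. Let the $i$th coordinate of $Z'$ be the average of $M_N-1$ over the $r$ independent histories from $x_i$. Apply Lemma 4.2(i) to $Z'$. Apply Lemma 4.2(iii) to each coordinate of $Z''$, and use $|Z''|\le\sum_i|Z_i''|$. ∎

### 4.2. Proof of the main theorem

Set
$$
B=2d/c,\qquad\Gamma=\{1+\Lambda(B)^2\}^{1/2},\qquad H=\Gamma B.
$$
By Lemma 3.1, choose $N$ with $4\Gamma R_N\le c$. Define
$$
r_0=4c^{-2}\Gamma^2e^{2HN}T_N.\tag{9}
$$
Let $V_n=(|Z_n|^2+b^2)^{1/2}$, the norm of $(Z_n,b)\in\mathbb R^{d+1}$. We claim that
$$
\mathbb E[V_{n+1}\mid\mathcal F_n]\le qV_n+\gamma b,\qquad n\ge1.\tag{10}
$$
With $Z=\boldsymbol z(\bar{\boldsymbol Y}^{(n+1)})$, the update reads
$$
(Z_{n+1},b)=(1-\gamma)(Z_n,b)+\gamma(Z,0)+\gamma(0,b).\tag{11}
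$$

Suppose first that $V_n>B$. Lemma 4.3 gives $\mathbb E[|Z|\mid\mathcal F_n]\le2d\le cV_n$, and (10) follows from the triangle inequality.

Suppose next that $V_n\le B$. Assumption 3.2 and the Cauchy–Schwarz inequality give $\varepsilon_n\le\Gamma V_n\le H$. By (8), (9) and $r\ge\gamma r_0$,
$$
\mathbb E[|Z'|^2\mid\mathcal F_n]\le\frac{c^2V_n^2}{4\gamma},\qquad\mathbb E[|Z''|\mid\mathcal F_n]\le\frac{cV_n}2.\tag{12}
$$
Because $Z'$ has conditional mean zero, the vector $(1-\gamma)(Z_n,b)+\gamma(Z',0)$ has conditional mean squared norm at most
$$
\{(1-\gamma)^2+\gamma c^2/4\}V_n^2\le(1-\gamma+\gamma c/2)^2V_n^2.
$$
Here the two coefficients differ by $\gamma(1-\gamma)(c-c^2/4)\ge0$. Its conditional mean norm is therefore at most $(1-\gamma+\gamma c/2)V_n$. The remaining terms of (11) contribute at most $\gamma cV_n/2+\gamma b$. This proves (10).

Lemma 4.3 gives $\mathbb EV_1\le\mathbb E|Z_1|+b\le2d+b$. Iterating (10), and using $\gamma b/(1-q)=b/(1-c)\ge b$, we obtain (5).

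Finally, let $b=0$ and $0<\theta<\log(1/q)$. By (5), $\sum_ne^{\theta n}|Z_n|$ has finite expectation, so its terms tend to zero almost surely. Then $\varepsilon_n\le\Lambda(1)|Z_n|$ for all large $n$, which completes the proof. ∎

### 4.3. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* We stop a supermartingale on leaving a neighborhood of the solution, as in Kollman *et al.* (1999). Fix $q\in(\rho(r),1)$. Choose $N$, and then $\eta>0$, so that
$$
\Lambda(\eta)\big\{e^{N\eta\Lambda(\eta)}(T_N/r)^{1/2}+2R_N\big\}\le q.
$$
By (8), $\mathbb E[|Z_{n+1}|\mid\mathcal F_n]\le q|Z_n|$ on $[|Z_n|\le\eta]$.

For $k\ge1$ let $\sigma_k=\inf\{n\ge k:|Z_n|>\eta\}$. Then
$$
q^{\,k-(n\wedge\sigma_k)}|Z_{n\wedge\sigma_k}|,\qquad n\ge k,
$$
is a non-negative supermartingale. It converges almost surely, so $|Z_n|=O(q^n)$ on $[\sigma_k=\infty]$. The event $[Z_n\to0]$ is contained in $\bigcup_k[\sigma_k=\infty]$. Applying Assumption 3.2 and letting $q\downarrow\rho(r)$ along a sequence proves (i).

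The maximal inequality gives $\mathbb P[\sigma_k<\infty]\le\mathbb E|Z_k|/\eta$. Hence
$$
\mathbb P[Z_n\to0]\ge1-\eta^{-1}\inf_{k\ge1}\mathbb E|Z_k|.
$$
By (8), $\mathbb E|Z_1|\to0$ as $\varepsilon_0\to0$. If $r\ge r_0(c)$, the infimum is zero by (10). For any $c$, (10) also gives
$$
\mathbb E|Z_k|\le c\,\mathbb E|Z_{k-1}|\le2dc
$$
whenever $k\ge2$ and $r_k\ge r_0(c)$. So the infimum is zero when $\sup_kr_k=\infty$ as well. This proves (ii).

For (iii), let $N\to\infty$ when $T<\infty$. In the other case $T_N=O(N^{1-\alpha})$ and $R_N=O(N^{1/2-\alpha})$, and we take $N=\lceil r^{1/\alpha}\rceil$. ∎

*Proof of Theorem 4.3.* We have
$$
|Y^{[N]}/\mu(x)-M_N|\le U_N\|\nu/\mu-1\|.
$$
Thus $Z=Z'+Z''$ with the same $Z'$ as in Lemma 4.3, where now
$$
\mathbb E|Z'|\le2d,\qquad\mathbb E|Z''|\le G(N)\|\nu/\mu-1\|.
$$
In particular, $\mathbb E|Z_1|<\infty$.

Take $B=4d/c$, and define $\Gamma$ and $H$ from it as before. If $V_n\le B$, then
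$$
\|\hat\mu^{(n)}/\mu-1\|\le e^{\varepsilon_n}-1\le\Gamma e^HV_n.
$$
If $V_n>B$, the same norm is at most $2AV_n$ by (3). Since $G(N)\to0$, we can choose $N$ with
$$
G(N)\max\{\Gamma e^H,2A\}\le c/2.
$$
Define $r_0$ by (9). Then (12) holds when $V_n\le B$. When $V_n>B$, we have $\mathbb E[|Z|\mid\mathcal F_n]\le2d+cV_n/2\le cV_n$. These are the facts used to prove (10), and the rest of that proof is unchanged. ∎

## 5. An example

One family of problems shows that both the moment condition and the rates are sharp. Throughout this section $\gamma=1$, $r$ is constant, and histories are not cut off.

Fix a probability distribution $(\pi_k)_{k\ge1}$, numbers $w_k\in(0,\frac12]$, and $\lambda\ge1$. Apart from a source $o$, the states are triples whose last coordinate is a *label* in $[-1,1]$. A history runs as follows.

1. From $o$, the particle moves to $(0,0,\xi_0)$.
2. With probability $\pi_k$ it enters channel $k$ at the state $(k,0,0)$, scoring $1-w_k$.
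3. It passes through $(k,1,\xi_1),\dots,(k,k,\xi_k)$ and then dies, scoring $w_k$.

The labels $\xi_j$ are independent and uniform on $[-1,1]$, and all other scores are zero. Thus $\mu=w_k$ in channel $k$, $\mu=1$ elsewhere, and
$$
m_2(o)=\sum_k\pi_k(1-w_k),\qquad m_{k+3}(o)=\pi_kw_k.
$$

Give $o$ the label $1/\lambda$, and write $\xi(x)$ for the label of $x$. We use the linear model
$$
\nu_\beta(x)=\mu(x)\{1+\beta\xi(x)\},\qquad|\beta|\le\tfrac14,
$$
whose true parameter is $0$. The design is $\{o\}$. The estimate of $\beta$ is the interpolating value $\lambda(y-1)$, clipped to $[-\frac14,\frac14]$. Since
$$
|\beta|\le\varepsilon(\nu_\beta)=-\log(1-|\beta|)\le\tfrac43|\beta|,
$$
Assumption 3.2 holds with $b=0$ and constant $\Lambda=4\lambda/3$. Write $\hat\mu^{(n)}=\nu_{\beta_n}$. The events $[\beta_n\to0]$, $[Z_n\to0]$ and $[\hat\mu^{(n)}(o)\to\mu(o)]$ coincide, and we call this event *convergence*.

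Under $Q_{\nu_\beta}$, the channel $K$ still has distribution $\pi$, so every history terminates. The labels are independent with density $(1+\beta\xi)/2$, and
$$
Y=\frac{1-w_K+w_KW}{1+\beta\xi_0},\qquad W=\prod_{j=1}^K\frac1{1+\beta\xi_j}.\tag{13}
$$

**Theorem 5.1.** *Start the algorithm from any $\beta_0\ne0$.*

(i) *Let $(p_k)$ be any probability distribution with $\sum_kk^{1/2}p_k=\infty$. Then $\pi$ and $w$ can be chosen so that $m_{k+3}(o)=p_k/3$ for all $k$, and convergence has probability zero for every $r\ge1$.*

(ii) *Let $w_k\equiv\frac12$ and $\mathbb P[K\ge k]=k^{-\alpha}$, where $0<\alpha<1$. Then $G(t)\asymp t^{-\alpha}$ and, almost surely on convergence,*
$$
\liminf_nn^{-1}\log\varepsilon_n\ge-\Big(1-\frac1{2\alpha}\Big)\log r-4.
$$

(iii) *Let $w_k\equiv\frac12$ and let $K$ be constant. Then, almost surely on convergence,*
$$
\liminf_nn^{-1}\log\varepsilon_n\ge\log\{\Lambda(T/r)^{1/2}\}-4.
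$$
*In particular, convergence has probability zero if $r<e^{-8}\Lambda^2T$.*

Parts (ii) and (iii) match Theorem 4.2 up to additive constants independent of $r$. When $\alpha<\frac12$, part (ii) shows failure for all large $r$, even though $s\le\frac12$ and $\frac12\le\mu\le1$.

The proof rests on the following lower bound.

**Lemma 5.1.** *Let $K_1,\dots,K_r$ be independent with distribution $\pi$, and put*
$$
\chi=\log\frac\lambda r+\frac12\,\mathbb E\log\sum_{i=1}^r(1+w_{K_i}^2K_i)-3\in(-\infty,\infty].
$$
*If $\beta_0\ne0$, then $\liminf_nn^{-1}\log|\beta_n|\ge\chi$ almost surely on convergence. In particular, convergence has probability zero if $\chi>0$.*

*Proof.* For $\beta\ne0$, let $S_\beta$ have the distribution of $\beta_{n+1}/\beta_n$ given $\beta_n=\beta$.

Condition on everything except the label $\xi_0$ of the first history. By (13), $\lambda(\bar Y-1)/\beta$ is a monotone function of this label, with derivative at least $8/(25r)$ in absolute value. The label has density at most $5/8$. Also $|S_\beta|\ge1$ whenever clipping occurs. Therefore
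$$
\mathbb P[|S_\beta|\le u]\le4ru,\qquad0<u<1.\tag{14}
$$
In particular, almost surely no $\beta_n$ is zero.

Now condition on the channels and let $\beta\to0$. The joint density of the labels tends to the uniform density, and $(Y-1)/\beta\to-\xi_0-w_K\sum_{j=1}^K\xi_j$ uniformly in the labels. Hence $S_\beta$ converges in distribution to
$$
S_0=-\frac\lambda r\sum_{i=1}^r\Big(\xi_{i0}+w_{K_i}\sum_{j=1}^{K_i}\xi_{ij}\Big),
$$
where the $\xi_{ij}$ are independent and uniform on $[-1,1]$.

Given the channels, $S_0$ is a sum of independent uniform variables. It thus has a log-concave density, and its variance is
$$
v=\frac{\lambda^2}{3r^2}\sum_i(1+w_{K_i}^2K_i).
$$
A log-concave density on $\mathbb R$ with variance 1 is bounded by 1 (Lovász and Vempala (2007), Lemma 5.5). It follows that
$$
\mathbb E\big[\log(|S_0|/\sqrt v)\mid K_1,\dots,K_r\big]\ge-\int_0^\infty\min(1,2e^{-t})\,\mathrm dt=-1-\log2.
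$$
Since $1+\log2+\frac12\log3<3$, we obtain $\mathbb E\log|S_0|\ge\chi$.

Fix a real $\chi'<\chi$, and choose $a>0$ with $\mathbb E\min(\log|S_0|,a)>\chi'$. By (14), the variables $\min(\log|S_\beta|,a)$ have uniformly bounded second moments. Their means therefore converge as $\beta\to0$, and exceed $\chi'$ for all small $\beta\ne0$.

Put $J_n=\min(\log|\beta_{n+1}/\beta_n|,a)$. The strong law for martingale differences with bounded variances gives
$$
\frac1n\sum_{k<n}\big(J_k-\mathbb E[J_k\mid\mathcal F_k]\big)\longrightarrow0\quad\text{a.s.}
$$
On convergence, $\mathbb E[J_k\mid\mathcal F_k]>\chi'$ for all large $k$. Since $\log|\beta_n/\beta_0|\ge\sum_{k<n}J_k$, the lower limit is at least $\chi'$. Let $\chi'\uparrow\chi$. The last assertion follows because $|\beta_n|\le\frac14$. ∎

*Proof of Theorem 5.1.* (i) Put $a_j=\exp(2^j)$ for $j\ge1$. Because the series diverges, there are disjoint finite sets $I_j\subset\{k:\sqrt k\ge2a_j\}$ with
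$$
\sum_{k\in I_j}p_k\sqrt k/a_j\ge2^{-j}.
$$
For $k\in I_j$, choose $v_k\in[0,\sqrt k/a_j]$ so that $\sum_{k\in I_j}p_kv_k=2^{-j}$. Put $v_k=0$ for all other $k$, and define
$$
w_k=\frac1{2+v_k},\qquad\pi_k=\frac{p_k(2+v_k)}3.
$$
Then $\sum_k\pi_k=1$ and $\pi_kw_k=p_k/3$. Moreover $\pi(I_j)\ge2^{-j}/3$, and $w_k^2k\ge a_j^2/4$ on $I_j$. Hence
$$
\mathbb E\log(1+w_K^2K)\ge\frac13\sum_{j\ge1}2^{-j}(2^{j+1}-\log4)=\infty.
$$
Thus $\chi=\infty$ for every $r$.

(ii) For $t\ge3$ we have $G(t)=\frac12\mathbb P[K>t-3]\asymp t^{-\alpha}$. Represent $K_i$ as $\lfloor\exp(e_i/\alpha)\rfloor$, with the $e_i$ independent standard exponential variables. Then $1+K_i/4\ge\exp(e_i/\alpha)/4$, and $\mathbb E\max_{i\le r}e_i\ge\log r$. So
$$
\chi\ge\Big(\frac1{2\alpha}-1\Big)\log r-\log2-3.
$$

(iii) If $K\equiv k$, then $T=(k+5)/2$ and $1+k/4\ge T/3$. Hence
$$
\chi\ge\log\{\Lambda(T/r)^{1/2}\}-\log\tfrac43-\tfrac12\log3-3.
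$$
In each case the assertion follows from Lemma 5.1 and $\varepsilon_n\ge|\beta_n|$. ∎

In case (ii), Jensen's inequality shows that
$$
\mathrm E[W^2\mid K]=\Big\{\frac12\int_{-1}^1\frac{\mathrm d\xi}{1+\beta\xi}\Big\}^K
$$
grows exponentially in $K$ for each $\beta\ne0$. Every score the algorithm simulates therefore has infinite conditional variance. Nevertheless, Theorem 4.1 gives exponential convergence for $\alpha>\frac12$ and large $r$.

## 6. Concluding remarks

BCP close with two questions of practice: how to choose $r$, and what happens when the model is only approximate. Inequality (5) answers the second. For the first, Theorem 4.2 shows that $r>\Lambda_0^2T$ suffices with high probability from a good starting value, and Theorem 5.1(iii) shows that this is best possible up to an absolute factor. The same $r$ suffices almost surely from every starting value if batches of unbounded size are inserted occasionally. These can be so rare that the average batch size still tends to $r$.

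The larger threshold (9) gives a bound that is uniform in the starting value, and some exponential dependence on the scoring time is unavoidable for that purpose. Take case (iii) with $K\equiv k$ and $\beta_0=-\frac14$. If $W\le\frac18$ in all $r$ histories, then (13) gives $\bar Y\le\frac34$, and the estimate does not move. By Markov's inequality applied to $W^{1/2}$,
$$
\mathbb P[W>\tfrac18]\le3h^k,\qquad h=\frac12\int_{-1}^1(1-\xi/4)^{1/2}\,\mathrm d\xi<1.
$$
Thus $\mathbb E|Z_5|\ge\frac14(1-15rh^k)$, and (5) with $\gamma=1$ and $c=\frac12$ forces $r\ge h^{-k}/30$. Compare the sample size requirements for ordinary importance sampling in Chatterjee and Diaconis (2018).

The sharpness of Assumption 3.1 is a worst-case statement. No weaker condition on the tail of the scoring time guarantees convergence, although an individual problem may violate the assumption and still converge.

Finally, the rates in Theorems 4.1 and 4.2 count iterations, and running the algorithm there requires the simulated histories to terminate. Assumption 3.1 does not by itself ensure this. In Theorem 4.3, each iteration uses at most $rdN$ transitions, so for an exact model the convergence is also exponential in the number of simulated transitions.
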